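\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bd}{\boldsymbol{d}}

\title{Online Closed Testing as a Union of Accepted Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online closure principle of Fischer, Bofill Roig and Brannath states that closed testing of a sequence of hypotheses controls the familywise error rate and, for a predictable family of online intersection tests, never needs future data. We prove the principle, its converse and its two short-cut theorems in full generality by working with the collection of accepted index sets. Closed testing takes the union of this collection, predictability makes the collection closed under truncation, and consonance makes it closed under unions. For the principle itself, this yields a proof of a few lines, which condenses the original argument but rests on the same idea. For the short-cuts, it yields a different and simpler proof, together with a necessary and sufficient condition under which one intersection test per step reproduces the closed procedure.
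\end{abstract}

\noindent\textbf{Keywords:} closed testing $\cdot$ online multiple testing $\cdot$ familywise error rate $\cdot$ consonance

\section{Introduction}

Closed testing, due to Marcus, Peritz and Gabriel \cite{MPG}, turns tests of intersection hypotheses into a multiple test with familywise error rate (FWER) control. Its decision on a hypothesis involves every intersection in which that hypothesis occurs. This appears to conflict with the online setting of Foster and Stine \cite{FS}, where each decision is due before the next hypothesis arrives.

Tian and Ramdas \cite{TR} proposed a closed procedure for infinite sequences and showed its FWER control. Fischer, Bofill Roig and Brannath \cite{FBB} found a general condition, predictability, under which closed testing can be carried out online. This online closure principle is their main result. They also proved that it yields all online procedures with FWER control, and that under consonance one intersection test per step is enough. The principle has since been developed for true discovery bounds \cite{FR}, for the false discovery rate \cite{XFR} and for evidence that evolves over time \cite{dH}. These extensions keep the comparison of an index set with its initial segments, and the simplest earlier proof known to us is the one in \cite{FBB}.

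Our approach is to argue with the collection of index sets that are accepted by their intersection tests. This point of view is not new. Genovese and Wasserman \cite{GW} used the collection as a confidence set for the set of true hypotheses; see also \cite{GS}. Closest to our treatment are Brannath and Kluge \cite{BK}, who describe offline closed testing as a projection of this confidence set and show that, under a consonance condition, a step-down algorithm reaches the projection at a point of the set. Reading consonance as a closure property of accepted hypotheses goes back to Gabriel \cite{G}; see also \cite{SEIS}. Our contribution is to combine these ideas with the order in which the hypotheses arrive.

The gain differs between the results. Our proof of the main theorem is shorter than the original and needs no separate lemma, but it uses the same two facts. For that theorem taken alone, we have not found a proof that is simpler in substance, and we indicate why there is little room for one. The substantial simplification concerns the short-cut theorems. Their proofs in \cite{FBB} consist of an induction over time, the identification of the index provided by consonance, a case distinction over all subsets of past indices and two lemmas. All of this is replaced by the observation that the accepted sets have a largest member.

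We first fix the setting (Section~\ref{sec:setting}). We then prove the online closure principle (Section~\ref{sec:principle}), its converse (Section~\ref{sec:converse}) and the short-cut (Section~\ref{sec:short}), and specialize the latter to $p$-values (Section~\ref{sec:adj}). Section~\ref{sec:discussion} is a brief discussion, and the Appendix deals with null sets. No proof relies on a cited result.

\section{The online setting}\label{sec:setting}

We work in the framework of \cite{FBB}. Let $\mathcal{P}$ be a set of distributions on a measurable space $(\Omega,\mathcal{A})$ with filtration $(\F_i)_{i\in\N}$, and put $\F_\infty=\mathcal{A}$. The hypotheses $H_1,H_2,\ldots$ are subsets of $\mathcal{P}$, and $I_0^{\PP}=\{i\in\N:\PP\in H_i\}$ indexes those that are true under $\PP$. We write $[n]=\{1,\ldots,n\}$ and $[0]=\emptyset$.

\begin{definition}[Online procedure and FWER control]
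A \emph{procedure} is a sequence $\bd=(d_i)_{i\in\N}$ of maps $d_i:\Omega\to\{0,1\}$, where $d_i=1$ stands for the rejection of $H_i$. It is \emph{online} if every $d_i$ is $\F_i$-measurable. It \emph{controls the FWER} in the strong sense at level $\alpha\in(0,1)$ if, for every $\PP\in\mathcal{P}$, the set $\{d_i=1\text{ for some }i\in I_0^{\PP}\}$ is contained in an event of $\PP$-probability at most $\alpha$.
\end{definition}

For measurable decisions this is the usual notion of control. The wording also covers closed procedures based on arbitrary tests, which are minima of uncountably many random variables. Relations between random variables are understood pointwise; the almost sure reading is treated in the Appendix.

\section{Online closure principle}\label{sec:principle}

For each $I\subseteq\N$, let $\phi_I$ be a $\{0,1\}$-valued random variable that tests $H_I=\bigcap_{i\in I}H_i$, with $\phi_\emptyset=0$. The test has \emph{level $\alpha$} if $\PP(\phi_I=1)\le\alpha$ for all $\PP\in H_I$. For $I\neq\emptyset$, it is \emph{online} if it is $\F_{\sup I}$-measurable. The \emph{closed procedure} $\bd^{\bphi}$ of the family $\bphi=(\phi_I)_{I\subseteq\N}$ is given by
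\[
d_i^{\bphi}=\min\{\phi_I: I\subseteq\N,\ i\in I\}.
\]
We denote the accepted index sets and the unrejected indices, both of which depend on the outcome, by
\[
\C=\{I\subseteq\N:\phi_I=0\}\qquad\text{and}\qquad U=\{i\in\N:d_i^{\bphi}=0\}.
\]
In this notation, the definition of the closed procedure reads
\begin{equation}\label{eq:union}
U=\bigcup_{I\in\C}I.
\end{equation}

\begin{definition}[Predictability \cite{FBB}]
The family $\bphi$ is \emph{predictable} if $\C$ is closed under truncation, that is,
\begin{equation}\label{eq:pred}
K\in\C\quad\text{implies}\quad K\cap[n]\in\C\text{ for all }n\ge0.
\end{equation}
\end{definition}

In \cite{FBB} the condition is stated as its contrapositive: rejection of $I=K\cap[n]$ forces rejection of $K$.

\begin{theorem}[Online closure principle {\cite[Theorem 3.2]{FBB}}]\label{theo:main}
For any family $\bphi$ of level $\alpha$ intersection tests, $\bd^{\bphi}$ controls the FWER in the strong sense at level $\alpha$. If the tests are also online and $\bphi$ is predictable, then $\bd^{\bphi}$ is an online procedure.
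\end{theorem}

\begin{proof}
A false rejection under $\PP$ means $I_0^{\PP}\not\subseteq U$, which by \eqref{eq:union} forces $\phi_{I_0^{\PP}}=1$, an event of probability at most $\alpha$. Under predictability, an accepted set containing $i$ stays accepted when it is cut off after $i$, so
\begin{equation}\label{eq:finite}
\{d_i^{\bphi}=0\}=\bigcup_{I:\ \max I=i}\{\phi_I=0\}.
\end{equation}
For online tests, this is a finite union of events in $\F_i$.
\end{proof}

\begin{remark}
The first sentence of the proof is the classical argument of \cite{MPG}, and \eqref{eq:finite} is the content of \cite[Lemma 3.3]{FBB}. One might hope to bypass \eqref{eq:finite}, but this identity is itself the theorem on a three-point space.

To see this, fix $i\in\N$ and a nonempty collection $\mathcal{D}$ that is closed under truncation. Let $\Omega=\{a,b,c\}$ and $H_n=\mathcal{P}=\{\delta_a\}$ for all $n$. Let $\F_n=\sigma(\{a\})$ for $n\le i$ and $\F_n=\mathcal{A}=2^\Omega$ for $n>i$. Define tests by
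\[
\C(a)=2^{\N},\qquad \C(b)=\mathcal{D},\qquad \C(c)=\{I\in\mathcal{D}:I\subseteq[i]\}.
\]
They are online, predictable and of size zero. That $d_i^{\bphi}$ is $\F_i$-measurable means $d_i^{\bphi}(b)=d_i^{\bphi}(c)$. In other words, $i$ lies in a member of $\mathcal{D}$ exactly if it is the maximum of one, which is \eqref{eq:finite}. Thus any proof of the theorem also yields the only intermediate statement used above. This is not a formal lower bound on the length of a proof.
\end{remark}

\subsection{Completeness of online closed procedures}\label{sec:converse}

Every set is the union of its subsets, and this gives the converse of Theorem~\ref{theo:main}. The construction is that of \cite{FBB}, with offline predecessors in \cite{SF,RSW}.

\begin{theorem}[{\cite[Theorem 3.5]{FBB}}]\label{theo:converse}
Let the online procedure $\bd$ control the FWER at level $\alpha$, and put $\phi_I=\max_{i\in I}d_i$ for $I\neq\emptyset$. These tests are online, have level $\alpha$ and form a predictable family with $\bd^{\bphi}=\bd$.
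\end{theorem}

\begin{proof}
The collection $\C$ consists of all subsets of $\{i:d_i=0\}$. Hence it satisfies \eqref{eq:pred}, and \eqref{eq:union} gives $\bd^{\bphi}=\bd$. Each $\phi_I$ is a countable maximum of $\F_{\sup I}$-measurable variables, and under $\PP\in H_I$ it equals $1$ only if $\bd$ makes a false rejection.
\end{proof}

\subsection{Short-cuts from the largest accepted set}\label{sec:short}

Formula \eqref{eq:finite} involves $2^{i-1}$ tests. The following property reduces this number to one.

\begin{definition}[Consonance \cite{G,FBB}]
The family $\bphi$ is \emph{consonant} if every $I$ with $\phi_I=1$ has an element $i$ such that $\phi_J=1$ whenever $i\in J\subseteq I$.
\end{definition}

By contraposition, this says that a set which is covered by its accepted subsets is accepted. So \emph{consonance means that $\C$ is closed under arbitrary unions}. For instance, the family in Theorem~\ref{theo:converse} is consonant, which is \cite[Corollary 3.6]{FBB}.

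The \emph{short-cut} tests each hypothesis together with those it has not rejected so far. Its decision on $H_i$ is $\phi_{I_i}$, where the sets $I_i$ are defined by the recursion
\begin{equation}\label{eq:rec}
I_i=\{j<i:\phi_{I_j}=0\}\cup\{i\}\qquad(i\in\N).
\end{equation}
Instead of following this recursion step by step, we read off its solution from $U$.

\begin{theorem}[{\cite[Theorem 3.9]{FBB}}]\label{theo:short}
If $\bphi$ is predictable and consonant, then $d_i^{\bphi}=\phi_{I_i}$ for all $i\in\N$.
\end{theorem}

\begin{proof}
Consonance and \eqref{eq:union} give $U\in\C$, so predictability gives
\begin{equation}\label{eq:top}
U\cap[n]\in\C\quad\text{for all }n\ge0.
\end{equation}
Put $J_i=(U\cap[i-1])\cup\{i\}$. If $i\in U$, then $J_i=U\cap[i]\in\C$. If $J_i\in\C$, then $i\in U$ by \eqref{eq:union}. Therefore $d_i^{\bphi}=\phi_{J_i}$ for all $i$. In particular, the sets $J_i$ satisfy \eqref{eq:rec}, so $J_i=I_i$.
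\end{proof}

The proof also shows exactly when the short-cut is correct.

\begin{prop}\label{prop:exact}
For an arbitrary family $\bphi$ and any outcome, the short-cut and the closed procedure make the same decisions if and only if \eqref{eq:top} holds at that outcome.
\end{prop}

\begin{proof}
The preceding proof used its assumptions only to obtain \eqref{eq:top}. Conversely, suppose the decisions agree. Then $U\cap[n]$ is either empty, and thus in $\C$, or has a maximum $m$. In the latter case it equals $I_m$ by \eqref{eq:rec}, and $\phi_{I_m}=d_m^{\bphi}=0$.
\end{proof}

Even under predictability, \eqref{eq:top} is strictly weaker than consonance. For example, the collection $\C=\{\emptyset,\{1\},\{3\},\{1,2\},\{1,2,3\}\}$ satisfies \eqref{eq:pred} and \eqref{eq:top} but does not contain $\{1\}\cup\{3\}$.

\section{Short-cuts for $\alpha$-adjustments}\label{sec:adj}

Suppose now that each $H_j$ comes with an $\F_j$-measurable $p$-value $p_j$. Given $\F_j$-measurable levels $\alpha_j^I$ for $j\in I\subseteq\N$, consider the tests
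\begin{equation}\label{eq:adj}
\phi_I=\mathbf{1}\{p_j\le\alpha_j^I\text{ for some }j\in I\}.
\end{equation}

\begin{definition}[Predictable levels \cite{FBB}]
The levels are \emph{predictable} if $\alpha_j^{K\cap[n]}=\alpha_j^K$ for all $K\subseteq\N$, $n\in\N$ and $j\in K\cap[n]$.
\end{definition}

For such levels, truncating an index set only deletes comparisons from \eqref{eq:adj}, so $\bphi$ is predictable.

\begin{theorem}[{\cite[Theorem 4.2]{FBB}}]\label{theo:adj}
If the levels are predictable and the tests \eqref{eq:adj} are consonant, then
\[
d_i^{\bphi}=\phi_{I_i}=\mathbf{1}\{p_i\le\alpha_i^{I_i}\}\qquad(i\in\N).
\]
In particular, the sets in \eqref{eq:rec} are also generated by $I_i=\{j<i:p_j>\alpha_j^{I_j}\}\cup\{i\}$.
\end{theorem}

\begin{proof}
The first equality is Theorem~\ref{theo:short}. The set $B=I_i\cap[i-1]=U\cap[i-1]$ is accepted by \eqref{eq:top}, so $p_j>\alpha_j^B=\alpha_j^{I_i}$ for all $j\in B$. Hence only the comparison for $j=i$ can make $\phi_{I_i}$ equal to $1$.
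\end{proof}

\section{Discussion}\label{sec:discussion}

Each assumption of online closed testing is one property of the collection $\C$. The level condition places the set of true hypotheses in $\C$ with probability at least $1-\alpha$, predictability closes $\C$ under truncation, and consonance closes it under unions. The first two properties give the online closure principle, by a condensed form of the original argument. The last two give the short-cuts: $\C$ has a largest member $U$, and the short-cut reveals it one index at a time. The set $U$ depends on the entire future, but the proof may use it freely, since the procedure only ever needs its initial segments.

\section*{Appendix}
\subsection*{Assumptions that hold almost surely}

In \cite{FBB}, relations between random variables are by convention understood almost surely under every $\PP\in\mathcal{P}$. If one null set serves for all index sets, our proofs apply outside it. If the null set may depend on the index set, the minimum defining $d_i^{\bphi}$ must be read in the same sense, as an essential infimum. Theorem~\ref{theo:main} then remains true.

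Indeed, FWER control uses only the countably many inequalities $d_i^{\bphi}\le\phi_{I_0^{\PP}}$, $i\in I_0^{\PP}$. For the second assertion, let $m_i=\min\{\phi_I:\max I=i\}$. For each $K\ni i$ we have $m_i\le\phi_{K\cap[i]}\le\phi_K$ almost surely. A random variable that is almost surely below each such $\phi_K$ is almost surely below the finite minimum $m_i$. Thus $m_i$ is an $\F_i$-measurable version of the essential infimum under every $\PP\in\mathcal{P}$.

The short-cuts carry over as well. Discard a null set outside which the assumptions hold for the countably many finite index sets, and keep only the finite members of $\C$. Their union is $U=\{i:m_i=0\}$. By predictability, $U\cap[n]$ is the union of the members contained in $[n]$, so consonance gives \eqref{eq:top}. The proofs of Theorems~\ref{theo:short} and~\ref{theo:adj} continue unchanged from there.

The two readings cannot be mixed. Let $H_n=\mathcal{P}=\{\PP\}$ for all $n$, and let $X\sim\mathrm{Bernoulli}(\alpha)$ and $V\sim\mathrm{Uniform}[0,1]$ be independent. Put $\F_1=\sigma(X)$ and $\F_n=\sigma(X,V)$ for $n\ge2$. Choose distinct infinite sets $K_v\ni1$ for $v\in[0,1/2]$. Set $\phi_{K_v}=X\mathbf{1}\{V\ne v\}$, and $\phi_I=X$ for all other nonempty $I$. These tests are online and almost surely equal to $X$, so they have level $\alpha$ and satisfy each instance of \eqref{eq:pred} almost surely. Yet their pointwise minimum over $I\ni1$ is $X\mathbf{1}\{V>1/2\}$, which has no $\F_1$-measurable version.

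\end{document}
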